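# A Sharp Sample Threshold for Recovering Continuous Multi-Way Structure from Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression with continuous multi-way covariates uses those covariates only through their pairwise $L^2$ distances. These distances are unchanged when the domain is flattened or scrambled, so it is unclear whether a kernel matrix retains any multi-way structure. We answer this question for $d$-way covariates of CP rank $R$ whose factors lie in unknown $m$-dimensional function spaces. For fixed $d$ and $R$, the kernel matrix determines the sample, up to mode-wise isometries and the order of the modes, at the threshold
$$n=\big(dR+\sqrt{d^2R^2-d}\,\big)m+O(1).$$
Below the threshold, a continuum of inequivalent samples share one kernel matrix. Above it, recovery is unique and locally Lipschitz, although the sample spans only a small part of the $m^d$-dimensional ambient space. Consequently, a rule that sees only kernel matrices can match every mode-invariant tensor regression method. In a noiseless model, such a rule is exact with $3dRm$ samples, while regression with any fixed kernel needs order $m^d$.

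## 1 INTRODUCTION

Climate fields, images and videos are functions of several continuous arguments. Tensor regression exploits the separate roles of these arguments, or modes, to replace a parameter count of order $m^d$ by one of order $dm$ (Lock, 2018). Operator-valued kernel regression instead treats each covariate as a point of a Hilbert space (Kadri et al., 2016).

Xu, Zhang and Zhang (2024) develop the kernel approach for continuous multi-way data in a method called FRCOMA. They attribute part of its advantage over flattening to its retention of multi-way structure. Their Gaussian, Cauchy and exponential kernels all have the form
$$g(x,x')=\psi(\|x-x'\|_{L^2}),\qquad \psi\text{ strictly decreasing}.\tag{1}$$
However, a measure-preserving identification of $[0,1]^d$ with $[0,1]$ preserves $L^2$ distances. FRCOMA therefore returns the same fit after its covariates have been flattened.

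This raises a question: **does the kernel matrix still contain the multi-way structure, and how many samples are needed to read it back?** For isotropic Gaussian arrays it does not, because their law is invariant under every rotation. We study the standard structured alternative,
$$x_i(t_1,\dots,t_d)=\sum_{\rho=1}^R\prod_{h=1}^d a_{i\rho}^h(t_h),\qquad i=1,\dots,n,\tag{2}$$
where the factors of mode $h$ lie in an unknown $m$-dimensional subspace of $L^2[0,1]$. Reconstructing the ambient space and then locating the low-rank tensors in it would take at least $m^d$ samples. We show that about $2dRm$ suffice.

Our contributions are these: 1) We determine the sample threshold for every order and CP rank, up to an additive term independent of $m$. 2) We prove global uniqueness and local stability above it. 3) We show that the familiar lower bound for rotation-invariant regression fails for low-rank covariates, although it persists for FRCOMA itself.

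Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Rotation-Invariant Learning

Ng (2004) and Warmuth, Kotłowski and Amid (2021) exhibit designs on which rotation-invariant learners need a sample size proportional to the ambient dimension. Warmuth and Vishwanathan (2005) and Hsu (2021) prove similar bounds for predictors confined to a span of kernel sections. We use both arguments as benchmarks. In physics, Cotler, Penington and Ranard (2019) ask whether the spectrum of a local Hamiltonian determines a tensor product structure. Their question is similar in spirit, but concerns different data.

### 2.2 Rigidity of Constrained Configurations

Pairwise distances determine a configuration up to an arbitrary Euclidean isometry (Young and Householder, 1938), and most isometries destroy the modes. Rigidity under additional constraints has been studied for surfaces in $\mathbb R^3$ (Nixon, Owen and Power, 2012; Jackson and Nixon, 2019) and for generic linear constraints (Cruickshank et al., 2020). Our constraints are far from generic, since each point determines its own tangent space.

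Our problem is close to the algebraic rigidity framework of Cruickshank et al. (2023), who note that even complete graphs need not be rigid there. We know of no earlier sample threshold for distances between low-rank tensors.

### 2.3 Hadamard Products and Secant Varieties

If $R=1$ and the norms are also observed, the data form a Hadamard product of low-rank Gram matrices. Hadamard products are studied by Friedenberg, Oneto and Williams (2017), Oneto and Vannieuwenhoven (2023), and Antolini, Montúfar and Oneto (2025). This description is lost when $R\ge2$ or when only distances are known. It serves here as a base case, which we handle by adapting an argument on sums of subvarieties of abelian varieties (Debarre, 2005, Chapter 8).

The main step is the passage to general $R$, and it uses two known ideas. Tangent spaces are constant along fibers, as in Terracini's lemma (Chiantini and Ciliberto, 2002) and the stress method of Connelly (2005). A chain of generic subspaces that stops changing is invariant under symmetries (Ådlandsvik, 1987; Blomenhofer and Casarotti, 2023). Our use of one extra point to obtain global uniqueness has precedents in Tanigawa (2015) and Massarenti and Mella (2024).

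## 3 Kernel Matrices of Low-Rank Continuous Multi-Way Data

### 3.1 Formulation

Orthonormal bases of the factor spaces identify each $a_{i\rho}^h$ with a vector in $\mathbb R^m$ and each $x_i$ with a tensor in $(\mathbb R^m)^{\otimes d}$. By Eq. (1), observing the kernel matrix is equivalent to observing the Euclidean distances between these tensors.

Neither the bases nor the order of the modes can be recovered. Let $\mathcal G$ be the group generated by mode permutations and the maps $Q_1\otimes\cdots\otimes Q_d$ with $Q_h\in O(m)$. Its Lie algebra is $\mathfrak g=\mathfrak{so}_m^{\,d}$.

**Definition 1 (Identifiable Sample).** A sample $(x_i)$ of the form (2) is *identifiable* if every sample $(x_i')$ with the same $(d,m,R)$ and the same kernel matrix satisfies $x_i'=Qx_i$ for a single $Q\in\mathcal G$ and all $i$.

For an identifiable sample, the kernel matrix determines, for example, the singular values of every unfolding of every $x_i$.

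**Assumption 1.** We have $d\ge2$ and $m\ge5dR$, and the factor vectors $(a_{i\rho}^h)$ have a joint Lebesgue density.

### 3.2 Parameter Count

The dimensions of the set of rank-$R$ tensors and of $\mathcal G$ are
$$k=\begin{cases}R(2m-R),&d=2,\\ R\{d(m-1)+1\},&d\ge3,\end{cases}\qquad \gamma=d\binom m2 .$$
There are $\binom n2$ distances and $nk-\gamma$ unknowns. The least $n>k$ with $\binom n2\ge nk-\gamma$ is
$$n_0=\Big\lceil k+\tfrac12+\sqrt{(k+\tfrac12)^2-2\gamma}\,\Big\rceil .\tag{3}$$
Define
$$n_1=\begin{cases}n_0+2,&R=1,\\ n_0+dR(8d+R),&R\ge2.\end{cases}\tag{4}$$
Under Assumption 1, $n_1\le3dRm$. For fixed $d$ and $R$, both $n_0$ and $n_1$ equal $(dR+\sqrt{d^2R^2-d})m+O(1)$.

*Remark 1.* Such a count can be badly wrong for other constraint sets. Consider a hypersurface in $\mathbb R^{k+1}$ with no continuous symmetries. Each sample point imposes only one condition on a Euclidean motion. Order $k^2$ points are therefore needed, although the count suggests about $2k$.

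## 4 Theoretical Properties

### 4.1 Identifiability of the Multi-Way Structure

**Theorem 1 (Failure below the Threshold).** *Under Assumption 1, if $n<n_0$, then almost surely uncountably many pairwise $\mathcal G$-inequivalent samples have the observed kernel matrix.*

*Proof.* See Appendix 1. ∎

For the converse, we first show that the linearized distance equations have only the unavoidable solutions.

**Theorem 2 (Infinitesimal Rigidity).** *Under Assumption 1, if $n\ge n_1-1$, the following holds almost surely. Suppose that each $v_i$ is tangent at $x_i$ to the set of rank-$R$ tensors, and*
$$\langle x_i-x_j,v_i-v_j\rangle=0\quad\text{for all }i,j.\tag{5}$$
*Then $v_i=\Omega x_i$ for a single $\Omega\in\mathfrak g$ and all $i$.*

*Proof.* See Appendix 2. ∎

The proof shrinks all but one summand of each tensor to zero while keeping its full tangent space. Second-order conditions confine the motion of each vanishing summand to a space of dimension $O(dR)$. Symmetry and a bounded number of further samples then remove that motion.

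**Theorem 3 (Global Identifiability and Stability).** *Under Assumption 1, if $n\ge n_1$, the sample is almost surely identifiable. Moreover, there are almost surely constants $C,\varepsilon_0>0$, depending on the sample, with the following property. If $(x_i')$ has the form (2) and*
$$\varepsilon=\max_{i,j}\big|\|x_i'-x_j'\|^2-\|x_i-x_j\|^2\big|\le\varepsilon_0,$$
*then $\min_{Q\in\mathcal G}\max_i\|x_i'-Qx_i\|\le C\varepsilon$.*

*Proof.* See Appendix 3. ∎

The competing sample need not be generic. The stability bound also covers covariates that are sufficiently small $L^2$ perturbations of (2): fitting their distances by a low-rank sample recovers the unperturbed one, with error proportional to the perturbation.

Table 1 evaluates Eqs. (3) and (4) at $m=100$.

**Table 1: Sample thresholds for $m=100$**

| $d$ | $R$ | Ambient dimension | Fails below $n_0$ | Holds from $n_1$ |
|---|---|---|---|---|
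| 2 | 1 | $10^4$ | 341 | 343 |
| 2 | 2 | $10^4$ | 768 | 840 |
| 3 | 1 | $10^6$ | 543 | 545 |
| 3 | 5 | $10^6$ | 2972 | 3407 |

### 4.2 Consequences for Regression

Let $x_0$ be a test covariate, and let the responses lie in a Hilbert space $\mathcal Y$. A prediction rule is *distance-based* if it uses only $y_1,\dots,y_n$ and the kernel matrix of $x_0,\dots,x_n$. It is *mode-invariant* if its prediction is unchanged when one $Q\in\mathcal G$ is applied to $x_0,\dots,x_n$. Least squares under a CP or Tucker rank constraint is mode-invariant wherever its prediction is unique.

For an explicit comparison, consider the model
$$y_i=\langle B,x_i\rangle w,\tag{6}$$
where $w\in\mathcal Y$ is a known unit vector and $B$ is an unknown rank-one tensor of unit norm. The *relative risk* is $\mathbb E\|\hat y_0-y_0\|^2/\mathbb E\|y_0\|^2$.

**Theorem 4 (Regression from Kernel Matrices).** *Let Assumption 1 hold for $x_0,\dots,x_n$.*

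*(i) If $n\ge n_1$, every mode-invariant rule agrees almost surely with a distance-based rule, whatever the law of the responses.*

*(ii) Suppose that the factors are independent $N(0,I_m)$ vectors and Eq. (6) holds. If $n\ge n_1$, one distance-based rule has zero risk for every $B$. In contrast, for every $n$, FRCOMA with any fixed scalar kernel and any tuning has relative risk at least $1-n/m^d$ for some $B$.*

*(iii) If the covariates in (ii) are replaced by Gaussian tensors with the same mean and covariance, every distance-based rule has relative risk at least $1-n/m^d$ for every $B$.*

*Proof.* See Appendix 4. ∎

The two lower bounds follow the arguments cited in Section 2.1, and the upper bounds are the new part. Together they locate the loss. For low-rank covariates, the kernel matrix keeps the multi-way structure, and it is the restriction to a span of kernel sections that leaves the structure unused. With several heterogeneous covariates, part (i) applies to each kernel matrix separately, using that covariate's own $(d,m,R)$.

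## 5 CONCLUSION

The kernel matrix of low-rank multi-way covariates determines their multi-way structure within a bounded number of samples of the parameter count. Above that point, distances carry all the information available to a mode-invariant regression method.

These results concern information, and we do not give a polynomial-time reconstruction algorithm. We have not bounded the stability constants in terms of $(d,m,R)$, nor decided identifiability for $n_0\le n<n_1$. Unequal mode dimensions and other low-rank formats also remain open.

## References

- Ådlandsvik, B. (1987). Joins and higher secant varieties. *Math. Scand.* 61.
- Antolini, D., Montúfar, G. and Oneto, A. (2025). Hadamard ranks of algebraic varieties. arXiv:2510.05231.
- Blomenhofer, A. T. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. Preprint.
- Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.
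- Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.
- Cotler, J., Penington, G. and Ranard, D. (2019). Locality from the spectrum. *Comm. Math. Phys.* 368.
- Cruickshank, J., Guler, H., Jackson, B. and Nixon, A. (2020). Rigidity of linearly constrained frameworks. *IMRN*.
- Cruickshank, J., Mohammadi, F., Nixon, A. and Tanigawa, S. (2023). Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.
- Debarre, O. (2005). *Complex Tori and Abelian Varieties*. AMS.
- Friedenberg, N., Oneto, A. and Williams, R. L. (2017). Minkowski sums and Hadamard products of algebraic varieties. arXiv:1701.03191.
- Gesmundo, F., Han, Y. I. and Lovitz, B. (2024). Linear preservers of secant varieties and other varieties of tensors. Preprint.
- Hsu, D. (2021). Dimension lower bounds for linear approaches to function approximation. Note.
- Jackson, B. and Nixon, A. (2019). Global rigidity of generic frameworks on the cylinder. *J. Combin. Theory B* 139.
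- Kadri, H., Duflos, E., Preux, P., Canu, S., Rakotomamonjy, A. and Audiffren, J. (2016). Operator-valued kernels for learning from functional response data. *JMLR* 17.
- Lock, E. F. (2018). Tensor-on-tensor regression. *J. Comput. Graph. Statist.* 27.
- Massarenti, A. and Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*
- Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Nixon, A., Owen, J. C. and Power, S. C. (2012). Rigidity of frameworks supported on surfaces. *SIAM J. Discrete Math.* 26.
- Oneto, A. and Vannieuwenhoven, N. (2023). Hadamard–Hitchcock decompositions: identifiability and computation. Preprint.
- Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory B* 113.
- Warmuth, M. K., Kotłowski, W. and Amid, E. (2021). A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. *ALT*.
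- Warmuth, M. K. and Vishwanathan, S. V. N. (2005). Leaving the span. *COLT*.
- Xu, H., Zhang, Q. and Zhang, C. (2024). A scalable operator-valued kernel learning framework for continuous multi-way regression. arXiv:2406.19021.
- Young, G. and Householder, A. S. (1938). Discussion of a set of points in terms of their mutual distances. *Psychometrika* 3.

## Appendix 1 - Preliminaries and Proof of Theorem 1

**Conventions.** We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Let $\mathcal V\subset(\mathbb C^m)^{\otimes d}$ be the Zariski closure of the tensors of rank at most $R$. It is an irreducible cone that spans the ambient space.

Data are *generic* if their coordinates are algebraically independent over $\mathbb Q$, or over a stated field. A matrix of rational functions over that field has its maximal rank at all generic data and at almost all real data. We often use the following fact.

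**(P)** Let an irreducible family of linear forms have common kernel $N_0$ in a subspace $N$. Then $q$ generic members have a common kernel in $N$ of dimension $\max(\dim N-q,\dim N_0)$.

Indeed, each new member lowers the dimension by one until $N_0$ is reached.

**Tangent spaces.** For $z=b^1\otimes\cdots\otimes b^d$, put
$$\mathcal T(z)=\sum_h b^1\otimes\cdots\otimes b^{h-1}\otimes\mathbb C^m\otimes b^{h+1}\otimes\cdots\otimes b^d .$$
The sums $\sum_{\rho\le R}z_\rho$ whose factors are linearly independent in each mode form an open $GL_m^d$-orbit in $\mathcal V$. The tangent space at such a point is $\sum_\rho\mathcal T(z_\rho)$. At $\sum_\rho e_\rho^{\otimes d}$, it is spanned by the basis tensors that differ from some $e_\rho^{\otimes d}$ in at most one index. There are $k$ of these.

For $n\ge m$ generic rank-one tensors $x_i=\bigotimes_h a_i^h$, the map $\Omega\mapsto(\Omega x_i)_i$ is injective on $\mathfrak g$. Indeed, $\Omega_ha_i^h\perp a_i^h$, so the $d$ terms of $\Omega x_i$ lie in independent subspaces. Thus $\Omega x_i=0$ forces $\Omega_ha_i^h=0$ for all $h$. By maximality of the generic rank, injectivity also holds for generic tensors of rank $R$.

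**Inequalities.** Put $\nu=n_0-2$. We claim that
$$3m\le3\lceil k/2\rceil\le\nu<2k\le2dRm,\qquad \binom{n+1}2>nk-\gamma\quad(n\ge\nu).\tag{A1}$$
Since $d(m-1)\le k-1$ and $m\le(k+1)/2$, we have $2\gamma\le(k^2-1)/2$. As $k\ge7$, the square root in Eq. (3) then exceeds $k/2+2$. This gives the lower bounds on $\nu$.

Assumption 1 gives $\gamma\ge k$, and hence $n_0\le2k$. Therefore
$$\binom{\nu+1}2=\binom{n_0}2-(n_0-1)\ge\nu k-\gamma+1.$$
The inequality persists for larger $n$ because $\nu\ge k$.

**Proof of Theorem 1.** Near almost every sample, the real samples of rank $R$ form a manifold of dimension $nk$, on which the squared-distance map has constant rank.

If $k<n<n_0$, its fiber has dimension at least $nk-\binom n2>\gamma$. The fiber therefore meets uncountably many $\mathcal G$-orbits.

If $n\le k$, then (P) shows that $x_n$ and $x_n-x_j$, $j<n$, are independent linear forms on the tangent space at $x_n$. We can thus vary $\|x_n\|$ while keeping all distances fixed. The resulting samples are inequivalent. ∎

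## Appendix 2 - Proof of Theorem 2

We first study the inner-product equations
$$\langle v_i,x_j\rangle+\langle x_i,v_j\rangle=0\qquad(1\le i,j\le n).\tag{A2}$$

**Lemma A1.** *Let $n\ge\nu$, and let $x_i=\bigotimes_h a_i^h$ be generic rank-one tensors. Every solution of (A2) with $v_i\in\mathcal T(x_i)$ has the form $v_i=\Omega x_i$ with $\Omega\in\mathfrak g$.*

*Proof.* Write $G^h_{ij}=\langle a_i^h,a_j^h\rangle$ and $G_{ij}=\prod_hG^h_{ij}$. Let $\Lambda(a)\subset\mathrm{Sym}_n$ be the image of the entrywise logarithmic differential $\mathrm d\log G$ at $a$. It contains the image of each $\mathrm d\log G^h$, and it is a proper subspace by (A1). Let $\Lambda_0$ be the span of the rational matrices in $\Lambda(a)$. This space is the same for all generic $a$, so it is invariant under permutations of the samples.

*Step 1: rationality.* Lift $(v_i)$ to a velocity $\dot a\in\ker\mathrm dG$. By the constant rank theorem, $\dot a$ is tangent to the component $F$ of the fiber of $G$ through $a$, and $\Lambda$ is constant on $F$ near $a$. Fix $h$ and define
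$$\mathcal R=\Big\{\omega\in\mathrm{Sym}_n:\ \sum_{i,j}\omega_{ij}\,\mathrm d\log G_{ij}^h=0\text{ on }F\Big\}.$$
Then $\Lambda(a)^\perp\subset\mathcal R$.

Take residues on a normal projective model of $F$. Every $\omega\in\mathcal R$ satisfies the integer equations $\sum\omega_{ij}\operatorname{ord}_P G^h_{ij}=0$, one for each prime divisor $P$. Conversely, an integer solution gives a product of powers of the $G^h_{ij}$ with no zeros or poles, which is constant. Thus $\mathcal R$ is defined over $\mathbb Q$, and
$$\mathrm d\log G^h(\dot a)\in\mathcal R^\perp\subset\Lambda_0.$$

*Step 2: the space $\Lambda_0$ is small.* Decompose $\mathrm{Sym}_n=\mathcal B\oplus\mathcal C$. Here $\mathcal B$ consists of the matrices with off-diagonal entries $s_i+s_j$ and arbitrary diagonal, and $\mathcal C=\mathcal B^\perp$. The space $\mathcal C$ is the irreducible representation $(n-2,2)$ of the symmetric group, which does not occur in $\mathcal B$. Hence either $\Lambda_0\subset\mathcal B$ or $\Lambda_0\supset\mathcal C$.

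We exclude the second case by showing that $\Lambda(a)+\mathcal C=\mathrm{Sym}_n$. One example suffices. In the first mode, take
$$a_1=e_1,\quad a_2=e_2+\epsilon e_1,\quad a_3=e_3+\epsilon(e_1+e_2),\quad a_j=e_2+e_3+\epsilon e_1\quad(j\ge4).$$
Consider separately the velocities $\dot a_j=\epsilon e_1$ for each $j\ge2$, and $\dot a_3=\epsilon e_2$. As $\epsilon\to0$, their logarithmic derivatives tend to the symmetric coordinate matrices of the pairs $\{1,j\}$ and $\{2,3\}$. An element of $\mathcal B$ orthogonal to these is diagonal. Rescaling the samples shows that $\Lambda$ also contains every matrix $(s_i+s_j)_{i,j}$, and no nonzero diagonal matrix is orthogonal to all of those. So $\Lambda+\mathcal C=\mathrm{Sym}_n$ for small $\epsilon>0$.

*Step 3: conclusion.* Fix a mode and drop its superscript. Since $\Lambda_0\subset\mathcal B$, there are scalars $s_i,t_i$ such that $b_i=\dot a_i-s_ia_i$ satisfy
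$$\langle b_i,a_j\rangle+\langle a_i,b_j\rangle=t_i\delta_{ij}.$$
As $n\ge2m+1$, there are two linear relations among the $a_j$ whose supports meet exactly in $i$. Contracting the display with them gives $t_i=0$.

Every linear relation among the $a_i$ now holds among the $b_i$. Hence $b_i=\Omega_ha_i$ for a matrix $\Omega_h$, which must be skew-symmetric. Summing over modes gives $v_i=c_ix_i+\Omega x_i$. The diagonal equations of (A2) give $c_i=0$. ∎

The next lemma enlarges the allowed velocities to full rank-$R$ tangent spaces.

**Lemma A2.** *Let $z_{i\rho}=\bigotimes_h a_{i\rho}^h$ be generic, and put*
$$x_i=z_{i1},\qquad S_i=\sum_{\rho=1}^R\mathcal T(z_{i\rho}).$$
*If $n\ge n_1-4$, every solution of (A2) with $v_i\in S_i$ has the form $v_i=\Omega x_i$ with $\Omega\in\mathfrak g$.*

*Proof.* By Lemma A1, it suffices to take $R\ge2$ and prove that $v_i\in\mathcal T(x_i)$ for each $i$. Write $a_l^h=a_{l1}^h$. We have
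$$n\ge\nu-1+\max(8d^2R,\ dR^2).$$

A *stress* on an index set $I$ is a symmetric matrix $\omega$, supported on $I\times I$, such that
$$r_l(\omega):=\sum_j\omega_{lj}x_j\ \perp\ S_l\quad\text{for every }l.$$
Stresses form the annihilator of the image of the linear map in (A2), restricted to $I$. If $|I|=\nu$, that map has rank at most $\nu k-\gamma$, so a nonzero stress exists by (A1). It cannot be diagonal, because $x_l\in S_l$ and $\langle x_l,x_l\rangle\ne0$. Generic data are symmetric under relabeling, so we obtain:

**(S)** If $|I|=\nu$ and $i\ne j$ belong to $I$, some stress on $I$ has $\omega_{ij}\ne0$.

*Step 1: a second-order condition.* Hold all $x_l$ fixed. Consider the map
$$\Psi=\big(\langle p_l,x_j\rangle+\langle x_l,p_j\rangle\big)_{l,j},\qquad p_l=\tau_l+\sum_{\rho\ge2}z_{l\rho},$$
whose arguments are the vectors $\tau_l\in\mathcal T(x_l)$ and the factors of the $z_{l\rho}$, $\rho\ge2$. The solution $(v_l)$ lifts to a vector in $\ker\mathrm d\Psi$.

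By genericity, $\Psi$ has locally constant rank. The lifted vector is thus the velocity of a curve in a fiber of $\Psi$. The image of $\mathrm d\Psi$ is constant along this curve, so every stress remains a stress along it.

Fix $i$ and $\rho\ge2$, and put $b^h=a_{i\rho}^h$. The condition $r_i(\omega)\perp\mathcal T(z_{i\rho})$ reads
$$\sum_l\omega_{il}\Big(\prod_{h'\ne h}\langle a_l^{h'},b^{h'}\rangle\Big)a_l^h=0\qquad(h=1,\dots,d).$$
Let $\beta_l^h(\xi)$ be the derivative of the product in parentheses when $(b^1,\dots,b^d)$ moves in direction $\xi$. Differentiating along the curve shows that the velocity $\xi$ of these factors satisfies
$$\sum_l\omega_{il}\,\beta_l^h(\xi)\,a_l^h=0\qquad(h=1,\dots,d)\tag{A3}$$
for every stress. Directions that only rescale the $b^h$ satisfy (A3) automatically.

For $I\ni i$, let $K(I)$ be the space of $\xi\in\bigoplus_h(b^h)^\perp$ that satisfy (A3) for all stresses on $I$. It decreases as $I$ grows, and its dimension depends only on $|I|$.

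*Step 2: $K(I)$ becomes small.* Put $\kappa=4dR$ and $t=2(d-1)$. Take $I_0\ni i$ with $|I_0|=\nu-1+t\kappa$. We claim that the projection of $K(I_0)$ that forgets any one mode has dimension less than $\kappa$.

Suppose otherwise, say for mode 1, and choose a $\kappa$-dimensional subspace $K'$ of the projection. It lies in $\bigoplus_{h\ge2}(b^h)^\perp$, which has dimension $M=(d-1)(m-1)$. On this space $\beta_l^1$ is a nonzero multiple of
$$\xi\mapsto\sum_{h\ge2}\langle a_l^h,\xi^h\rangle/\langle a_l^h,b^h\rangle,$$
so any $M$ of these forms are a basis of the dual.

Write $\beta_l=\beta_l^1|_{K'}$. Since $\nu-2\ge M$, we can successively choose disjoint sets $J_1,\dots,J_t\subset I_0\setminus\{i\}$ such that each $(\beta_j)_{j\in J_s}$ is a basis of $K'^*$. Put $J=\bigcup_sJ_s$ and
$$E=\operatorname{span}\{\beta_l\otimes a_l^1:\ l\in I_0\setminus J\},\qquad E_j=\{a:\ \beta_j\otimes a\in E\}.$$
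For $j\in J$, apply (S) to $(I_0\setminus J)\cup\{j\}$. Equation (A3) then gives $a_j^1\in E_j$. Since the forms in each $J_s$ are independent,
$$\sum_{j\in J_s}\dim E_j\le\dim E\le\nu-1.$$

Let $\mathbb F$ be the field generated by all factors except the $a_j^1$, $j\in J$. The spaces $E_j$ are defined over $\mathbb F(K')$, whose transcendence degree over $\mathbb F$ is at most $\kappa M$. The omitted factors have $t\kappa m$ algebraically independent coordinates over $\mathbb F$. Therefore
$$t\kappa m\le\kappa M+t(\nu-1)<\kappa(d-1)m+2t\,dRm=t\kappa m.$$
This contradiction proves the claim. Applying it to two different modes gives $\dim K(I_0)<2\kappa$.

*Step 3: symmetry.* Adjoin further generic indices if needed. There is an integer $s$ with
$$|I_0|\le s\le|I_0|+2\kappa=\nu-1+8d^2R\le n$$
such that $\dim K(I)$ is the same for $|I|=s$ and $|I|=s+1$. For $|I|=s$, a new index $j$, and $l\in I\setminus\{i\}$, monotonicity gives
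$$K(I)=K(I\cup\{j\})=K\big((I\cup\{j\})\setminus\{l\}\big).$$
We can thus replace every index other than $i$ without changing $K(I)$. Any two generic choices of the other data can be compared with a third that is generic over both. Hence $K=K(I)$ depends only on the factors at $i$.

Let $A^h=\operatorname{span}(a_{i1}^h,\dots,a_{iR}^h)$, a nondegenerate subspace. Take $Q\in\prod_hSO((A^h)^\perp)$, acting as the identity on each $A^h$. Applying $Q$ to all factors fixes the data at $i$, preserves stresses, and replaces $K$ by $QK$. If the other data are chosen generic over $Q$ and the data at $i$, they remain generic. So $QK=K$.

Under this group, $\bigoplus_h(b^h)^\perp$ is the sum of its fixed subspace and the pairwise inequivalent irreducible modules $(A^h)^\perp$. Each of the latter has dimension $m-R\ge\kappa$, so Step 2 shows that $K$ contains none of them. Thus $K\subset\bigoplus_hA^h$.

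This holds for every $\rho\ge2$. By Step 1,
$$v_i\in\mathcal T(x_i)+U,\qquad U=\sum_{\rho\ge2}\sum_h a_{i\rho}^1\otimes\cdots\otimes A^h\otimes\cdots\otimes a_{i\rho}^d.\tag{A4}$$
Note that $U\subset\bigotimes_hA^h$ and $\dim U\le dR^2$.

*Step 4: removing $U$.* Fix $I\ni i$ with $|I|=\nu-1$. For $j\notin I$, consider the symmetric matrices $\omega$ supported on $I\cup\{j\}$ such that
$$r_l(\omega)\perp S_l\quad(l\ne i),\qquad r_i(\omega)\perp\mathcal T(x_i).$$
Let $Y_j$ be the space of the resulting vectors $r_i(\omega)$. Contracting (A2) with $\omega$ gives $v_i\perp Y_j$. By (S), some such $\omega$ has $\omega_{ij}\ne0$.

Let $\mathbb F_0$ be generated by the factors indexed by $I$, excluding those of $z_{i2},\dots,z_{iR}$. The space $Y_j$ is spanned by vectors that are polynomials over $\mathbb F_0$ in the factors at $j$. Let $W$ be the space of tensors whose pairings with these polynomials vanish identically. Then $W$ is defined over $\mathbb F_0$ and contains $\mathcal T(x_i)$.

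If $v\in W$ is orthogonal to all $x_l$, $l\in I$, then it is orthogonal to a generic $x_j$, and so $v=0$. Hence
$$\dim W\le\nu-1<(m-R+1)^2.$$

We claim that
$$W\cap(\mathcal T(x_i)+U)=\mathcal T(x_i).\tag{A5}$$
Choose bases over $\mathbb F_0$ in which $x_i=e_1^{\otimes d}$. The quotient by $\mathcal T(x_i)$ is $\bigoplus_{|H|\ge2}(\mathbb C^{m-1})^{\otimes H}$, where $H$ ranges over sets of modes. The image of $\bigotimes_hA^h$ is
$$\bar U=\bigoplus_{|H|\ge2}\ \bigotimes_{h\in H}\bar A^h,$$
where each $\bar A^h\subset\mathbb C^{m-1}$ has dimension $R-1$ and is generic over $\mathbb F_0$. A nonzero vector of $\bar A^h$ has at least $m-R+1$ nonzero coordinates. A nonzero vector of $\bar U$ therefore has at least $(m-R+1)^2$.

If (A5) failed, the image $\bar W$ would meet $\bar U$ nontrivially for generic $(\bar A^h)$, and hence for all $(\bar A^h)$. The subspaces of dimension $\dim\bar W$ with this property form a closed subset of a Grassmannian, invariant under mode-wise diagonal scalings. By Borel's fixed point theorem, this subset contains a subspace fixed by those scalings. The weights are distinct, so it is a coordinate subspace. Its dimension is less than $(m-R+1)^2$, so it meets a generic $\bar U$ trivially. This contradiction proves (A5).

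Now impose orthogonality to the spaces $Y_j$, one at a time, on $\mathcal T(x_i)+U$. Each new $j$ is generic over the earlier data, so the dimension drops unless the current subspace lies in $W$. At least $dR^2$ indices are available. By (A5), only $\mathcal T(x_i)$ remains, and (A4) gives $v_i\in\mathcal T(x_i)$. ∎

The last lemma accounts for the unknown origin.

**Lemma A3.** *Let $N_1,N_2,N_3$ be the tangent spaces of $\mathcal V$ at three generic points. Let $x_1,\dots,x_n$ be further generic rank-one tensors, with $n\ge3\lceil k/2\rceil$. If $w_s\in N_s$ and*
$$\langle w_1,x_j\rangle=\langle w_2,x_j\rangle=\langle w_3,x_j\rangle\quad\text{for all }j,$$
*then $w_1=w_2=w_3=0$.*

*Proof.* One example suffices. Take disjoint $R$-element sets $B_1,B_2,B_3\subset\{1,\dots,m\}$ and the points $\sum_{\rho\in B_s}e_\rho^{\otimes d}$. Put $q=\lceil k/2\rceil$. Let group $s$ consist of $q$ tensors $x_j$, generic subject to their factors vanishing on $B_s$. Group $s$ is orthogonal to $N_s$, so each $w_s$ is orthogonal to all three groups.

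For $s=2,3$, let $Z_s$ be the common kernel in $N_1$ of the whole family from which group $s$ is drawn. It is spanned by the basis tensors of $N_1$ with an index in $B_s$. The spaces $Z_2$ and $Z_3$ have equal dimension and intersect trivially, so that dimension is at most $k/2$.

By (P), the kernel of group 2 in $N_1$ has dimension at most $q$ and meets $Z_3$ trivially. By (P) again, group 3 reduces it to zero. Thus $w_1=0$, and the other two cases are symmetric. ∎

**Proof of Theorem 2.** Take generic $z_{i\rho}$ and put $x_i=\sum_\rho c_{i\rho}z_{i\rho}$. Regard Eq. (5) as a linear system on the fixed space $\prod_iS_i$, depending polynomially on $c$.

Specialize to $c_i=(1,0,\dots,0)$ for $i\le n-3$, and to $c_s=0$ for the last three indices $s$. The equations for the pairs $(s,j)$ give
$$\langle x_j,v_s\rangle=\langle x_j,v_j\rangle\qquad(j\le n-3).$$
Lemma A3 yields $v_s=0$, and hence $\langle x_j,v_j\rangle=0$. The remaining equations reduce to (A2). By Lemma A2, the solution space has dimension at most $\gamma$.

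The same bound holds for generic $c$, where $S_i$ is the tangent space at $x_i$. The solutions $(\Omega x_i)$ already have dimension $\gamma$, so there are no others. ∎

## Appendix 3 - Proof of Theorem 3

We allow the competing tensors to be any real points of $\mathcal V$. Put $N=n-1$, and first consider $x=(x_1,\dots,x_N)$.

*Step 1: good configurations.* Define maps on $\mathcal V$ by
$$\pi_x(w)=\big(\langle w,x_i-x_1\rangle\big)_{i=2}^N,\qquad \delta_x(w)=\big(\langle w-x_i,w-x_i\rangle\big)_{i=1}^N.$$
Call $x$ *good* if $\pi_x$ vanishes only at $0$ and is birational onto its image. Then $\pi_x$ is finite, and $|w|\le C|\pi_x(w)|$ on $\mathcal V$ in Hermitian norms. Since $\pi_x$ is an affine function of $\delta_x$, the map $\delta_x$ is also finite and birational onto its image.

A generic $x$ is good. Indeed, the forms $\langle\cdot,x_i-x_1\rangle$ are generic members of an irreducible family that spans the dual space, and $N-1\ge k+1$. The first $k$ of them cut the cone $\mathcal V$ down to $\{0\}$. The next one separates a generic fiber of the first $k$. Hence there is a nonzero real polynomial $f$ on $\mathcal V^N$ such that $f(x)\ne0$ implies goodness.

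*Step 2: there are finitely many competitors, all good.* Let $\mathcal A$ be the ring of real polynomials on $\mathcal V^N$ that are invariant under $SO(m)^d$. It is a finitely generated domain, and it separates real orbits. Its transcendence degree is at most $Nk-\gamma$. By Theorem 2, the subring $\mathcal D$ generated by the squared distances has transcendence degree $Nk-\gamma$. Thus $\mathcal A$ is algebraic over $\mathcal D$.

Choose a polynomial equation over $\mathcal D$ for each generator of $\mathcal A$. Also choose one, with nonzero constant term, for the nonzero invariant $F=\int f^2\circ Q\,\mathrm dQ$, where $\mathrm dQ$ is Haar measure on $SO(m)^d$.

For almost every $x$, the leading coefficients and this constant term do not vanish. The generators then take finitely many values on the real configurations $x'$ with the same distances as $x$, and $F(x')\ne0$ for each of them. These configurations therefore form finitely many orbits. All of them are good, because goodness is invariant under the group.

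*Step 3: the last sample.* Fix a representative $x'$ of one such orbit. It extends to a competitor for all $n$ points only if $\delta_x(x_n)\in\delta_{x'}(\mathcal V)$. Both $\delta_x(\mathcal V)$ and $\delta_{x'}(\mathcal V)$ are closed and irreducible of dimension $k$. If they differ, this condition fails for almost every $x_n$.

If they coincide, $\phi=\delta_{x'}^{-1}\circ\delta_x$ is a birational self-map of $\mathcal V$, defined over $\mathbb R$. The difference $\pi_{x'}(\phi(w))-\pi_x(w)$ is constant, so $|\phi(w)|\le C(1+|w|)$.

It follows that $\phi(\sum_\rho\bigotimes_ha_\rho^h)$ is a rational function of the factors bounded by $C'(1+|a|^d)$. It is therefore a polynomial of degree at most $d$. It is invariant under rescalings of the factors that preserve each summand. Hence each of its monomials is either constant or multilinear in the factors of one summand. Symmetry among the summands gives $\phi(w)=Lw+c$ for a linear map $L$. The same holds for $\phi^{-1}$, so $L$ is invertible and $L\mathcal V+c=\mathcal V$.

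Now $\mathcal V$ is invariant under dilations about both $0$ and $c$, and hence under translations by multiples of $c$. The directions with this property form a proper $GL_m^d$-invariant subspace. By irreducibility of the representation, $c=0$.

*Step 4: $L$ preserves the modes.* Results of this type are known (Gesmundo, Han and Lovitz, 2024), and our case has a short proof. The Lie algebra $\mathfrak l$ of the linear stabilizer of $\mathcal V$ is a $GL_m^d$-submodule of
$$\operatorname{End}\big((\mathbb C^m)^{\otimes d}\big)=\bigoplus_{H\subset\{1,\dots,d\}}\mathfrak{sl}_m^{\otimes H}.$$
These summands are irreducible and pairwise inequivalent. For $|H|\ge2$, apply the matrix unit $e_1\mapsto e_m$ in each mode of $H$ to $\sum_{\rho\le R}e_\rho^{\otimes d}$. The result has at least two indices equal to $m>R$, so it is not tangent to $\mathcal V$. Thus $\mathfrak l$ consists exactly of the summands with $|H|\le1$.

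The map $L$ normalizes $\mathfrak l$. It therefore permutes the $d$ simple ideals and the matrix algebras that they generate. Automorphisms of a matrix algebra are inner, so $L$ is a mode permutation followed by some $L_1\otimes\cdots\otimes L_d$. Since $L$ is real, the $L_h$ can be chosen real.

On $\mathcal V$ we have
$$\langle Lw-x_i',Lw-x_i'\rangle=\langle w-x_i,w-x_i\rangle .$$
Comparing quadratic terms on rank-one tensors gives $L_h^\top L_h=\lambda_hI$ with $\prod_h\lambda_h=1$. Thus $L\in\mathcal G$. Comparing linear terms gives $x_i'=Lx_i$ for $i\le N$.

Finally, $\delta_x(L^{-1}x_n')=\delta_x(x_n)$. For almost every $x_n$ this fiber is a single point, so $x_n'=Lx_n$. There are finitely many representatives $x'$, and the set of nonidentifiable samples is semialgebraic. Fubini's theorem now proves identifiability.

*Step 5: stability.* Apply Step 2 to all $n$ points. The invariant $\sum_i\|x_i\|^2$ satisfies an equation over $\mathcal D$ whose leading coefficient is almost surely nonzero. Competitors with sufficiently small $\varepsilon$ therefore lie in a fixed compact set. By identifiability, they approach the orbit of the sample as $\varepsilon\to0$.

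After applying an element of $\mathcal G$, we may assume that the competitor is close to the sample. By the constant rank theorem, the squared-distance map is a linear projection there in suitable smooth coordinates. Its fiber through the sample lies in the orbit. This gives the bound $C\varepsilon$. ∎

## Appendix 4 - Proof of Theorem 4

(i) By semialgebraic choice, there is a measurable map that assigns to each attainable distance matrix a sample of the form (2) attaining it. Apply the mode-invariant rule to this sample and the observed responses. By Theorem 3, the prediction is almost surely unchanged.

(ii) Consider the set of $B'\ne B$ of rank at most one that fit the first $j$ observations. For $j=0$ it has dimension $d(m-1)+1\le k$. Each further observation almost surely lowers its dimension, because $\mathcal V$ spans the ambient space. The set is thus empty for $n\ge k+1$. Predict with the unique fitting coefficient, and predict zero if there is no unique one. This rule is mode-invariant and has zero risk, so part (i) applies.

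For the lower bound, note that $\mathbb E\langle B,x\rangle\langle B',x\rangle=R\langle B,B'\rangle$. The $m^d$ basis tensors $B_\alpha$ therefore give orthonormal functions $f_\alpha=R^{-1/2}\langle B_\alpha,\cdot\rangle$.

The FRCOMA predictor has the form $\hat f=\theta\sum_jg(x_j,\cdot)Tu_j$, where $\theta$ is a scalar weight, $T$ is the output operator and $u_j\in\mathcal Y$. Thus $\langle\hat f,w\rangle$ lies in a space of dimension at most $n$ that does not depend on the responses. Let $P$ be the orthogonal projection onto the square-integrable part of this space. Then $\sum_\alpha\|Pf_\alpha\|^2\le n$, so the relative risk averaged over $\alpha$ is at least $1-n/m^d$.

(iii) We may assume $n\le m^d$. By rotation invariance, a distance-based rule has the same risk for every unit tensor $B$, of any rank. We may therefore draw $B$ uniformly from the unit sphere.

Let $B^\perp$ be its component orthogonal to $x_1,\dots,x_n$. Given all covariates and the training responses, $B^\perp$ has a symmetric law. Every rule consequently has risk at least
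$$\mathbb E\langle B^\perp,x_0\rangle^2=R\,(1-n/m^d).$$
Dividing by $\mathbb E\|y_0\|^2=R$ completes the proof. ∎
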